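# Proximity Measures with Constant Average and the Uniqueness of Data Cohesion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohesion measures relative proximity through comparisons within triples of weighted points. Moore [8] stated that it is the only function with average one-half for which the influence of an outlier is proportional to its mass. We show that no function has the outlier property as formulated there, and we prove a classification that replaces the statement. We find every bounded measure with average one-half that treats a point-like pair as one point and ignores irrelevant comparisons. These measures form an explicit infinite-dimensional family, within which cohesion is singled out by the influence of an outlier on sets of at most three points. None of the hypotheses can be dropped. With one further property, uniqueness extends to weighted triplet responses that need not come from any dissimilarity.

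## 1. Introduction

Cohesion was introduced by Berenhaut, Moore and Melvin [4] to describe community structure in data whose density varies from place to place. It has no tuning parameters, and it uses only the answers to the question "which two of these three points are most alike?" Moore [8] extended it to weighted points and weighted answers, and showed that tightly clustered sets act on cohesion as single points. The main theorem of that paper [8, Theorem 7.4] asserts that, on dissimilarity spaces, cohesion is characterized by its average value together with a formula for the effect of deleting an outlier. We know of no other proposed characterization.

In this work, we first observe that the deletion formula contradicts itself on four points of the real line. Keeping only those instances of the formula that cohesion does satisfy removes the contradiction, but uniqueness then fails. Additional hypotheses are therefore unavoidable.

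We use three qualitative ones: boundedness, invariance under merging a point-like pair, and independence of irrelevant comparisons. None of them assumes that the measure is a sum over opposing points. We show that a constant average forces this additive form, and we determine all the measures that result. Outliers play no part in the classification. To select cohesion from it, we need the outlier property only for a point far from all the others, and only in spaces of two or three points. We then carry uniqueness over to general triplet comparison spaces, which the statement in [8] does not cover.

Section 2 fixes notation, and Section 3 examines the deletion formula. In Section 4 we state our hypotheses and encode the comparisons seen from a point as a directed graph. In Section 5 we determine the possible row sums of a measure with constant average. In Section 6 we recover the measure from its row sums and prove the classification (Theorem 6.2). Sections 7 and 8 contain the uniqueness results (Theorems 7.1 and 8.2), with examples showing that each hypothesis is needed.

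## 2. Background and Notation

Following [8], a *triplet comparison space* $(\mathcal X,T,p)$ consists of a finite set, a probability mass function $p$, and responses $T(xy|z)=T(yx|z)\ge 0$ satisfying
$$T(xy|z)+T(xz|y)+T(yz|x)=1$$
for distinct $x,y,z$. Here $T(xy|z)$ is the weight given to the answer that $x$ and $y$ are most alike. For $y\ne x$ we put $T(xx|y)=1$ and $T(xy|x)=T(xy|y)=0$. All masses are positive, and $m(S)=\sum_{x\in S}p_x$. A subspace carries the renormalized masses.

A *dissimilarity space* has a symmetric function $d$, positive on pairs of distinct points, with $d(x,y)\neq d(x,z)$ for distinct $x,y,z$. In this case $T(xy|z)=1$ exactly when $d(x,y)$ is the least of the three dissimilarities.

For $y\neq x$ and any $w$, let
$$V(x,y)=\sum_z T(xz|y)p_z,\qquad U(x,y)=V(x,y)+V(y,x),$$
$$N(x,w)=\{y\ne x: T(xw|y)>0\}.$$
Thus $V(x,y)$ is the mass supporting $x$ against $y$, and $U(x,y)$ is the local mass of the pair. The set $N(x,w)$ consists of the *opponents* against which $w$ supports $x$. Note that $V(y,x)\ge p_y$ and
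$$\sum_{y\ne x}T(xw|y)p_y=1-U(x,w)\qquad(w\neq x).\tag{2.1}$$
The *cohesion* of $w$ to $x$ [8, Definition 5.1] is
$$C_{\mathcal X}(x,w)=\tfrac12\mathbf 1(x=w)+\sum_{y\ne x}\frac{T(xw|y)\,p_y}{U(x,y)}.\tag{2.2}$$

A pair $\{u,u'\}$ is *point-like* if $T(uu'|y)=1$ for every other point $y$, and $u$ and $u'$ have the same responses with every two other points. *Merging* the pair replaces it by one point of mass $p_u+p_{u'}$. Conversely, any point can be *split* into a point-like pair, with its mass divided as we please. In a dissimilarity space this is done by placing $u'$ very near $u$ and taking each $d(u',v)$ to be a small generic perturbation of $d(u,v)$.

A *rule* $g$ assigns a function $g_{\mathcal X}:\mathcal X^2\to\mathbb R$ to each space in a given class, without regard to the names of the points. Until Section 8, the class is that of all dissimilarity spaces.

## 3. Mutually Outlying Pairs

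Distinct points $x,z$ are *mutually outlying* if $N(x,z)=\emptyset$, or equivalently $U(x,z)=1$. In our notation, the outlier property of [8, Definition 7.3] requires that for every such pair
$$g_{\mathcal X}(x,z)=0,\qquad g_{\mathcal X}(x,w)=g_{\mathcal X\setminus\{z\}}(x,w)+T(xw|z)\,p_z\quad(w\ne z).\tag{3.1}$$
Theorem 7.4 of [8] asserts that cohesion is the unique rule with average $1/2$ that satisfies (3.1).

**Proposition 3.1.** *No rule satisfies (3.1).*

*Proof.* Give the points $0,1,10,12$ of the real line masses $\frac14,\frac14,\frac13,\frac16$. By (3.1), the value $g(0,1)$ is $0$ on the subspace $\{0,1\}$. It is therefore $\frac25$ on $\{0,1,10\}$ and $\frac14$ on $\{0,1,12\}$. In the full space, $0$ is mutually outlying with both $10$ and $12$. Deleting $12$ gives $g(0,1)=\frac25+\frac16=\frac{17}{30}$, while deleting $10$ gives $g(0,1)=\frac14+\frac13=\frac7{12}$. ∎

Cohesion in this example is $\frac12$. The discrepancy arises because the deleted point may be local to other pairs.

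**Proposition 3.2.** *If $x,z$ are mutually outlying and $w\neq z$, then*
$$C_{\mathcal X}(x,w)=C_{\mathcal X\setminus\{z\}}(x,w)+T(xw|z)p_z-\sum_y\frac{p_yp_z}{U(x,y)\,(U(x,y)-p_z)},$$
*where the sum is over those $y\in N(x,w)\setminus\{z\}$ with $T(xy|z)=0$.*

*Proof.* The term $y=z$ of (2.2) is $T(xw|z)p_z$. For $y\ne z$, deleting $z$ and renormalizing leaves $p_y/U(x,y)$ unchanged if $T(xy|z)=1$, and turns it into $p_y/(U(x,y)-p_z)$ otherwise. ∎

**Definition 3.3.** A point $z$ is an *outlier* if every dissimilarity among the other points is less than every dissimilarity to $z$.

For an outlier the sum in Proposition 3.2 is empty. We then recover the valid identity of [8, Example 7.1]:
$$C_{\mathcal X}(x,w)=C_{\mathcal X\setminus\{z\}}(x,w)+p_z\qquad(x,w\neq z).\tag{3.2}$$

## 4. Four Properties and the View from a Point

**Definition 4.1.** We consider the following properties of a rule $g$.

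- **(A)** *Average one-half.* In every space, $\sum_{x,w}g(x,w)p_xp_w=\frac12$.
- **(P)** *Point-like invariance.* Merging a point-like pair does not change $g(x,w)$, unless both $x$ and $w$ belong to the pair. An argument that belongs to the pair is replaced by the merged point.
- **(I)** *Independence of irrelevant comparisons.* Suppose two spaces have the same points, the same masses and the same set $N(x,w)$. If they agree on every triple containing $x$ and a member of $N(x,w)$, then they give the same value $g(x,w)$.
- **(B)** *Boundedness.* For each $n$ there is a constant $K_n$ with $|g|\le K_n$ on all spaces of at most $n$ points.

Cohesion has all four properties, even on general triplet comparison spaces. Property (A) is [8, Proposition 5.2], and (P) is a special case of [8, Proposition 6.4]. Properties (I) and (B) are evident from (2.2), in which each term is at most $1$.

Conservation of total cohesion goes back to [4], and is proved for probabilistic comparisons in [3]. Rank-based variants, and encodings of triplet comparisons by directed graphs, appear in [2, 6]. Property (I) is named by analogy with Arrow's condition [1]. Property (P) resembles independence of clones in voting [10], which has also been studied for weights on metric spaces [5]. Our proofs adapt two devices from cooperative game theory: Harsanyi's dividends [7], and the induction by which Young [11] characterized the Shapley value without assuming additivity.

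**Definition 4.2.** The *view from $x$*, written $E^x$, is the directed graph on $\mathcal X\setminus\{x\}$, with vertex masses $p$, in which $u\to v$ when $T(xu|v)=1$.

In a view we write $\varepsilon=p_x$ for the missing mass and $N(w)=N(x,w)$ for the set of out-neighbors of $w$. Let $i_y$ and $o_y$ be the total masses of the in-neighbors and out-neighbors of $y$, so that
$$i_y=V(x,y)-\varepsilon,\qquad o_y=1-U(x,y).\tag{4.1}$$
Two vertices are *twins* if they have the same in-neighbors and the same out-neighbors. A *star* is a set of arcs with a common vertex, its center. The empty set counts as a star.

**Lemma 4.3.** *The views are exactly the acyclic directed graphs with positive vertex masses of total less than $1$. If $g$ satisfies (P) and (I), then $g(x,w)$ depends only on $E^x$ and $w$, and it is unchanged by merging twins. In particular, twins receive equal values. For $w\neq x$, it is also unchanged by deleting an arc with no end in $N(w)$.*

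*Proof.* Arcs increase the dissimilarity from $x$, so views are acyclic. Conversely, given an acyclic graph, choose distinct numbers $r_u=d(x,u)\in(1,2)$ that increase along arcs. Choose the remaining dissimilarities distinct, with $d(u,v)>2$ for adjacent vertices and $d(u,v)<1$ otherwise. This space has the required view.

Dependence on the view alone, and the last assertion, follow from (I). A view with twins can be realized by first realizing the merged view and then splitting a point, so (P) applies. ∎

## 5. Depths with Constant Average

**Definition 5.1.** A *depth* is a real function $L$ of views that is bounded on views of each size, is unchanged by merging twins, and for which $\sum_xp_xL(E^x)$ has the same value in every space.

If $g$ has the four properties, then $L(E^x)=\sum_w g(x,w)p_w$ is a depth. For cohesion this is the local depth of [4], up to normalization.

Fix the vertices and their masses, and regard a depth $L$ as a function of the arc set. Its Möbius coefficients are
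$$\mu(E)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}L(E'),\qquad\text{so that}\qquad L(E)=\sum_{E'\subseteq E}\mu(E').$$
Vertices isolated in $E$ are twins in every $E'\subseteq E$ and may be merged. Hence $\mu(E)$ depends only on $\varepsilon$, the arcs, and the masses of their ends. When we vary these masses, isolated vertices absorb the difference. We use repeatedly that a bounded additive function on an interval $(0,a]$ is linear.

**Proposition 5.2.** *Let $L$ be a depth. Then $\mu(E)=0$ unless $E$ is a star. If $E$ is a star with center $y$ and at least two arcs, then $\mu(E)$ is proportional to $p_y$ when $\varepsilon$ and the masses of the other ends are fixed.*

*Proof.* Suppose first that $E$ contains arcs $e=(u,v)$ and $f=(u',v')$ with no common end. Let $E'\subseteq E\setminus\{e,f\}$. Realize $E'$ as in Lemma 4.3, with $r$ increasing along all arcs of $E$, and then reset
$$d(u,v)=r_u\pm\eta,\qquad d(u',v')=r_{u'}\pm\eta .$$
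For small $\eta$, the first sign affects only the triple $\{x,u,v\}$ and decides whether $e$ is present. The second affects only $\{x,u',v'\}$ and decides whether $f$ is present.

No point other than $x$ lies in both triples. So when we take the mixed difference of the constant $\sum_zp_zL(E^z)$ in the two signs, only the term $z=x$ survives:
$$L(E'\cup\{e,f\})-L(E'\cup\{e\})-L(E'\cup\{f\})+L(E')=0.$$
Summing with signs over $E'$ gives $\mu(E)=0$.

Next let $E$ be arbitrary, and split a vertex $y$ into twins $y_1,y_2$. Let $\pi$ send each new arc to the arc it came from. Since $L(E')=L(\pi^{-1}E')$ for all $E'\subseteq E$, uniqueness of Möbius coefficients gives
$$\mu(E)=\sum_{E^*:\ \pi(E^*)=E}\mu(E^*).\tag{5.1}$$
Suppose $y$ lies on at least two arcs of $E$. If $E^*$ has no two disjoint arcs, then all its arcs over those at $y$ must use the same twin. Thus only the two copies of $E$, through $y_1$ and through $y_2$, can contribute to (5.1). Hence $\mu(E)$ is additive in $p_y$, and so proportional to it.

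A set of pairwise intersecting arcs that is not a star is a triangle $u\to v$, $u\to y$, $v\to y$. By the last paragraph, its coefficient has the form $k(\varepsilon)p_up_vp_y$. To find $k$, take four points with $d(x,y)=10$ and make three independent choices:
$$(d(u,x),d(u,y))\in\{(2,3),(3,2)\},\quad (d(v,x),d(v,y))\in\{(4,5),(5,4)\},\quad d(u,v)\in\{1,6\}.$$
In $E^x$ these choices switch the arcs $u\to y$, $v\to y$ and $u\to v$. In $E^y$ they switch $u\to x$, $v\to x$ and $u\to v$, the first two in the opposite sense. The view $E^u$ does not depend on the second choice, and $E^v$ does not depend on the first. The third mixed difference of $\sum_zp_zL(E^z)$ therefore gives
$$p_xp_yp_up_v\,\big(k(p_x)+k(p_y)\big)=0$$
whenever $p_x+p_y<1$. Taking $p_x=p_y$ shows that $k=0$ on $(0,\frac12)$, and it follows that $k=0$ on $(0,1)$. ∎

Let $E_y$ be the set of arcs of $E$ at $y$. A single arc has two centers and a larger star has one, so Proposition 5.2 gives
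$$L(E)=L(\emptyset)+\sum_y\big(L(E_y)-L(\emptyset)\big)-\sum_{e\in E}\big(L(\{e\})-L(\emptyset)\big).\tag{5.2}$$
We need two consequences, which are proved in the Appendix.

**Lemma 5.3.** *For each depth $L$ and each $\varepsilon$, there are a constant $c_\varepsilon$ and a function $F_\varepsilon$ on $\{i,o\ge0,\ i+o<1-\varepsilon\}$ such that every view with missing mass $\varepsilon$ satisfies*
$$L(E)=c_\varepsilon+\sum_y p_yF_\varepsilon(i_y,o_y).\tag{5.3}$$

**Lemma 5.4.** *Let $D$ be a function of views that is bounded on views of each size. If $\varepsilon D$ is a depth, then $D=0$.*

## 6. Partitioning Depth and a Classification

The next lemma says that (I) and (P) leave no freedom in dividing a row sum among the vertices of a view. It is a quantitative form of Young's induction, adapted to directed graphs.

**Lemma 6.1.** *Fix a view $G$ with least vertex mass $\rho$. Let numbers $\delta(E;w)$ be given for all $E\subseteq G$ and all vertices $w$. Suppose that, for every $E$,*

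1. *deleting an arc with no end in $N(w)$ does not change $\delta(E;w)$;*
2. *twins in $E$ have equal values;*
3. $\big|\sum_wp_w\delta(E;w)\big|\le\eta$.

*Then $|\delta(E;w)|\le(2/\rho)^{|E|+1}\eta$.*

*Proof.* We use induction on $|E|$. If $E$ is empty, all vertices are twins and the bound follows from (2) and (3). Otherwise let $Z$ be the set of vertices $w$ for which $N(w)$ meets every arc of $E$. For $w\notin Z$, condition (1) and induction give $|\delta(E;w)|\le(2/\rho)^{|E|}\eta$.

We claim that the members of $Z$ are twins. If $w\in Z$ and $u\to w$, then this arc meets $N(w)$, so $w\to u$ as well, which is impossible. Thus members of $Z$ have no incoming arcs. Now let $w,w'\in Z$ and $w'\to y$. This arc meets $N(w)$, and $w'\notin N(w)$, so $y\in N(w)$. By symmetry $N(w)=N(w')$, which proves the claim.

So $\delta(E;\cdot)$ is constant on $Z$. By (3), its absolute value there is at most $\big(\eta+(2/\rho)^{|E|}\eta\big)/\rho$. ∎

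Let $\Omega=\{(s,t):s,t>0,\ s+t\le1\}$.

**Theorem 6.2.** *A rule $g$ satisfies (A), (P), (I) and (B) if and only if*
$$g(x,w)=\sum_{y\in N(x,w)}p_y\,h\big(V(x,y),V(y,x)\big)+\begin{cases}\psi(U(x,w))&\text{if }w\ne x,\\[2pt] \frac12&\text{if }w=x,\end{cases}\tag{6.1}$$
*for functions $\psi:(0,1]\to\mathbb R$ and $h:\Omega\to\mathbb R$ such that $\psi$ and $t\,h(s,t)$ are bounded and*
$$2\psi(s+t)+s\,h(s,t)+t\,h(t,s)=1\qquad\text{on }\Omega.\tag{6.2}$$

*Proof.* For any $\psi$ and $h$, write $H(s,t)$ for the left side of (6.2). Summing first over $w$ and then symmetrizing shows that the weighted average of the right side of (6.1) is
$$\tfrac12\sum_xp_x^2+\tfrac12\sum_{x\ne y}p_xp_y\,H\big(V(x,y),V(y,x)\big).\tag{6.3}$$
So (6.1) and (6.2) imply (A). Property (B) follows from $p_y\le V(y,x)$, and (I) follows using (2.1). For (P), merging a point-like pair preserves $V(x,y)$ unless both $x$ and $y$ lie in the pair. Moreover, unless both $x$ and $w$ lie in the pair, $N(x,w)$ contains both of its members or neither. Hence (6.1) is unchanged.

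Conversely, let $g$ have the four properties. Apply Lemma 5.3 to its depth $L$, and for $s,u>\varepsilon$ set
$$h_\varepsilon(s,t)=\frac{F_\varepsilon(s-\varepsilon,1-s-t)-F_\varepsilon(0,1-s-t)}{s-\varepsilon},\qquad \psi_\varepsilon(u)=F_\varepsilon(0,1-u)+\frac{c_\varepsilon}{1-\varepsilon}.$$
Since $\sum_yp_yi_y=\sum_yp_yo_y$, adding $\kappa(i-o)$ to $F_\varepsilon$ preserves (5.3). It adds $\kappa$ to $h_\varepsilon$, so we may assume that $h_\varepsilon(\frac12,\frac12)=0$ for all $\varepsilon<\frac12$.

*Step 1: an approximate formula off the diagonal.* On views with missing mass $\varepsilon$, define
$$\tilde g(E;w)=\frac{c_\varepsilon}{1-\varepsilon}+F_\varepsilon(0,o_w)+\sum_{y\in N(w)}p_y\,\frac{F_\varepsilon(i_y,o_y)-F_\varepsilon(0,o_y)}{i_y}.$$
By (5.3), $\sum_{w\neq x}p_w\tilde g(E;w)=L(E)$. The difference $\delta=g-\tilde g$ therefore satisfies $\sum_{w\ne x}p_w\delta(E;w)=-\varepsilon g(x,x)$, which is $O(\varepsilon)$ by (B). It also satisfies conditions (1) and (2) of Lemma 6.1, because both $g$ and $\tilde g$ do.

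Now fix a space and points $w\ne x$. For $\varepsilon<p_x/2$, split $x$ into a point of mass $\varepsilon$, still called $x$, and a point carrying the remaining mass. By (P), this does not change $g(x,w)$. The arcs of the new view do not depend on $\varepsilon$, and its vertex masses stay bounded away from zero. Lemma 6.1 and (4.1) give
$$g(x,w)=\psi_\varepsilon(U(x,w))+\sum_{y\in N(x,w)}p_y\,h_\varepsilon\big(V(x,y),V(y,x)\big)+O(\varepsilon),\tag{6.4}$$
where $U$ and $V$ refer to the original space and the implied constant may depend on that space.

*Step 2: the limit.* Let $(s,t)\in\Omega$ and $0<\tau\le t$. Consider the view with arcs $w\to y\to v$ and an isolated vertex $v'$, with masses
$$p_x=p_w=s/2,\qquad p_y=\tau,\qquad p_{v'}=t-\tau,\qquad p_v=1-s-t.$$
Vertices of mass zero are omitted. Let $\Gamma(s,t,\tau)$ be the value of $g(x,w)$ for this view. Then $|\Gamma|\le K_5$, and by (6.4),
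$$\psi_\varepsilon(1-\tau)+\tau h_\varepsilon(s,t)\longrightarrow\Gamma(s,t,\tau)\qquad(\varepsilon\to0).$$
Take $\tau=t/2$ and subtract the same relation at $(\frac12,\frac12)$. This shows that $h_\varepsilon$ converges pointwise to a function $h$ with $|t\,h(s,t)|\le4K_5$.

Taking $(s,t,\tau)=(u,1-u,1-u)$ then shows that $\psi_\varepsilon(u)$ converges, for $u<1$, to a limit $\psi(u)$ with $|\psi(u)|\le 5K_5$. Convergence at $u=1$ follows from (6.4) on a two-point space. Letting $\varepsilon\to0$ in (6.4) proves (6.1) for $w\ne x$.

*Step 3: the function $H$ is affine.* Let $s,t,a,b>0$ with $s+t+a+b\le1$. Let $\Delta$ denote the mixed difference at $(s,t)$ whose increments are $(a,0)$ and either $(b,0)$ or $(0,b)$.

Take points $x,y,x',y',z,z'$ of masses $\varepsilon,\varepsilon,s-\varepsilon,t-\varepsilon,a,b$, and one more point if any mass remains. Let $d(x,x')$, $d(y,y')$ and $d(z,z')$ be less than $1$, and put
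$$d(x,y)=2,\qquad d(x,z)=2\pm0.1.$$
Put $d(x,z')=2\pm0.2$ for the increment $(b,0)$, or $d(y,z')=2\pm0.2$ for the increment $(0,b)$. Let all other dissimilarities be distinct and greater than $3$.

The first sign affects only the triple $\{x,y,z\}$, and the second affects only $\{x,y,z'\}$. As the signs vary, $(V(x,y),V(y,x))$ runs through the four arguments of $\Delta$.

Expand $\sum_vp_vL(E^v)=\frac12$ by (5.3). The term belonging to an ordered pair of points depends only on the triples that contain both points. Thus only the terms for $(x,y)$ and $(y,x)$ depend on both signs, and
$$\Delta\big[F_\varepsilon(s-\varepsilon,1-s-t)+F_\varepsilon(t-\varepsilon,1-s-t)\big]=0 .$$
Up to a constant, the bracket equals $(s-\varepsilon)h_\varepsilon(s,t)+(t-\varepsilon)h_\varepsilon(t,s)+2\psi_\varepsilon(s+t)$. Letting $\varepsilon\to0$ gives $\Delta H=0$.

With increments $(a,0)$ and $(b,0)$, this says that $a\mapsto H(s+a,t)-H(s,t)$ is additive. It is bounded by Step 2, so $H(\cdot,t)$ is affine. With increments $(a,0)$ and $(0,b)$, it says that the slope does not depend on $t$. Since $H$ is symmetric, it is an affine function of $s+t$.

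Replace $h$ by $h+\kappa$ and $\psi(u)$ by $\psi(u)-\kappa(1-u)$. By (2.1) this preserves (6.1) for $w\ne x$, and it preserves boundedness. It adds $\kappa(3(s+t)-2)$ to $H$. We may therefore assume that $H$ is a constant $H_0$.

*Step 4: the diagonal.* Define
$$D(E^x)=g(x,x)-\tfrac12H_0-\sum_{y\ne x}p_y\,h\big(V(x,y),V(y,x)\big).$$
This is a function of the view, bounded on views of each size and unchanged by merging twins. By (A) and (6.3), $\sum_xp_x^2D(E^x)=(1-H_0)/2$ in every space. Lemma 5.4 gives $D=0$, and hence $H_0=1$. This proves (6.2) and the diagonal case of (6.1). ∎

**Example 6.3.** Cohesion corresponds to $\psi=0$ and $h=1/(s+t)$, and the constant rule $\frac12$ to $\psi=\frac12$ and $h=0$. The choice $\psi(u)=(1-u)/2$ and $h=1$ gives $g(x,w)=\frac32(1-U(x,w))$ for $w\ne x$. This is $\frac32$ times the empirical mutual proximity of [9]. The family is infinite-dimensional, since any bounded $\psi$ may be paired with $h=(1-2\psi(s+t))/(s+t)$.

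## 7. Outliers in Small Spaces and a Uniqueness Result

We can now characterize cohesion. The constant of proportionality for outliers may be left unspecified, since it only fixes the scale.

**Theorem 7.1.** *Let $g$ satisfy (A), (P), (I) and (B), and let $\lambda\in\mathbb R$. The identity*
$$g_{\mathcal X}(x,w)=g_{\mathcal X\setminus\{z\}}(x,w)+\lambda p_z\qquad(x,w\ne z)\tag{7.1}$$
*holds for every outlier $z$ in every space of two or three points if and only if $g=\lambda C+\frac{1-\lambda}2$. In particular, cohesion is the unique such rule with $\lambda=1$.*

*Proof.* Sufficiency follows from (3.2). For necessity, write $g$ as in Theorem 6.2. On $\{x,z\}$, equation (7.1) reads $p_zh(p_x,p_z)=\lambda p_z$. So $h(s,t)=\lambda$ when $s+t=1$, and (6.2) gives $\psi(1)=(1-\lambda)/2$.

On $\{x,w,z\}$ with outlier $z$, equation (7.1) for the pairs $(x,w)$ and $(x,x)$ becomes
$$\psi(1-p_z)+\lambda p_z=\psi(1)+\lambda p_z,$$
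$$\tfrac12+p_wh(p_x,p_w)+\lambda p_z=\tfrac12+\frac{\lambda p_w}{p_x+p_w}+\lambda p_z .$$
Hence $\psi\equiv(1-\lambda)/2$ and $h(s,t)=\lambda/(s+t)$ on $\Omega$. Substituting into (6.1) completes the proof. ∎

Three points cannot be reduced to two, because the mutual proximity rule of Example 6.3 agrees with cohesion on two-point spaces. The other hypotheses are also needed.

**Example 7.2.** Each rule below differs from cohesion, satisfies (7.1) with $\lambda=1$ in spaces of every size, and has three of the four properties. Write $S_{xy}=\{v:T(xv|y)=1\}$.

*Without (I).* Take $g(x,w)=C(w,x)$. On $\{0,2,10,19\}\subset\mathbb R$ we have $C(0,2)=p_{10}+p_{19}$, whereas $C(2,0)=p_{10}/(1-p_{19})+p_{19}$.

*Without (P).* Let $\sigma(x,y)$ be the sign of $|S_{xy}|-|S_{yx}|$ if both sets have at least two points, and $0$ otherwise. Take
$$g(x,w)=C(x,w)+\mathbf 1(x=w)\sum_{y\ne x}\sigma(x,y)\frac{p_y^2}{U(x,y)^2}.$$
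The added term has average zero by antisymmetry. It is nonzero at $x=0$ in $\{0,1,10,12,15\}$.

By Proposition 3.2, cohesion satisfies a diagonal instance of (3.1) only when $T(xy|z)=1$ for all $y\ne x,z$. In that case $\sigma(x,z)=0$, and deleting $z$ leaves the other added terms unchanged. So this rule has average $\frac12$ and satisfies *every* instance of (3.1) that cohesion satisfies.

*Without (A).* Take $g=C+\theta$, where
$$\theta(x,w)=\sum_{y\in N(x,w)}\frac{p_y\,m(S_{yx}\setminus N(x,w))}{U(x,y)^2}.$$
An outlier contributes a zero term and does not alter the others. On $\{0,4,6,11\}$ we have $\theta(0,4)=p_6p_{11}>0$.

*Without (B).* In the previous rule, redefine $\theta(x,x)=-p_x^{-1}\sum_{w\ne x}p_w\theta(x,w)$. This restores (A) and preserves (P), (I) and (7.1).

## 8. Uniqueness for Weighted Responses

We now consider rules on all triplet comparison spaces. Here one more property is needed. If the responses on each triple are squared and renormalized before cohesion is computed, the resulting rule differs from cohesion but retains (A), (P), (I), (B) and (7.1). The following property fixes the meaning of a fractional response by treating it as an average over a population.

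**Definition 8.1.** Let $S\subseteq\mathcal X\setminus\{x\}$ satisfy $T(uu'|x)=1$ for all $u,u'\in S$. *Pooling* $S$ replaces it by one point $\bar u$ of mass $m(S)$, whose responses with any two other points are the mass-weighted averages of those of the members of $S$. A rule has property **(M)** if

- the value $g(x,\bar u)$ is the mass-weighted average of $g(x,u)$ over $u\in S$; and
- pooling leaves $g(x,w)$ unchanged whenever $w\notin S\cup\{x\}$ and $N(x,w)\cap S=\emptyset$.

Cohesion satisfies (M). Indeed, pooling preserves $U(x,y)$ for $y\notin S$, and in both cases the terms $y\in S$ of (2.2) vanish.

**Theorem 8.2.** *Cohesion is the only rule on triplet comparison spaces that satisfies (A), (P), (I), (B) and (M), together with (7.1) for $\lambda=1$ on dissimilarity spaces of at most three points. On the class of spaces whose responses are all $0$ or $1$, the same holds without (M).*

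*Proof.* Let $g$ be such a rule and put $\delta=g-C$. By Theorem 7.1, $\delta$ vanishes on dissimilarity spaces.

The view from $x$ now assigns the two weights $T(xu|v)$ and $T(xv|u)$ to each pair $\{u,v\}$. Call the pair *linked* if one of these is positive, and *fractional* if one lies in $(0,1)$. Linked pairs take the place of arcs, and deleting one means setting both weights to zero. Twins are unlinked vertices with the same weights to and from all other vertices. As in Lemma 4.3, $\delta(x,w)$ depends only on the view and $w$. It is unchanged by merging twins, and by deleting a pair with no end in $N(w)$.

We first check that $L(E^x)=\sum_wp_w\delta(x,w)$ satisfies (5.2). Suppose the linked pairs of $E$ do not form a star. Switch them on and off independently, holding fixed all triples that do not contain $x$. Every $z\ne x$ is missed by some linked pair, so the full mixed difference of $L(E^z)$ is zero. Since $\sum_zp_zL(E^z)=0$, we obtain $\mu(E)=0$, and (5.2) follows.

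Next we prove, by induction on $k\ge 0$, that $\delta(x,w)=0$ for $w\ne x$ in every view with at most $k$ fractional pairs. Each of the following steps concerns such views.

(a) *If a fractional pair has an end $u\notin N(w)$, possibly $u=w$, then $\delta(x,w)=0$.* This is vacuous for $k=0$. Otherwise, for each vertex $v\ne u$, choose a definite answer on $\{x,u,v\}$ independently at random, with the probabilities given by $T$. Replace $u$ by one vertex for each outcome of positive probability, with the corresponding share of $p_u$, and leave the new vertices unlinked to one another. The new view has fewer fractional pairs, and pooling recovers the old one. If $u\neq w$, no new vertex lies in $N(w)$. The claim follows from (M) and induction.

(b) *If the view is a star, then $\delta(x,w)=0$ for all $w\ne x$.* A star with no fractional pair is acyclic, so it is a view in a dissimilarity space. Otherwise, let $\{y,u\}$ be a fractional pair, where $y$ is the center. If $w=y$, then $y\notin N(w)$. If $w\ne y$, then $N(w)\subseteq\{y\}$, so $u\notin N(w)$. In either case (a) applies.

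(c) *The general case.* By (b) and (B), $L=O(\varepsilon)$ on stars. By (5.2) and (B), it follows that $\sum_{w\ne x}p_w\delta(x,w)=O(\varepsilon)$, with a constant depending only on the number of points.

Run the induction of Lemma 6.1, now taking $Z$ to be the set of $w$ for which $N(w)$ meets every linked pair and contains both ends of every fractional pair. A vertex outside $Z$ either has value zero by (a), or keeps its value when some linked pair is deleted. A vertex $w\in Z$ lies in no fractional pair, since $w\notin N(w)$. The proof that the members of $Z$ are twins therefore applies unchanged.

We conclude that $\delta(x,w)=O(\varepsilon)$, with a constant depending on the number of points and the least vertex mass. Splitting $x$ as in Step 1 of Theorem 6.2 creates no fractional pair and preserves $\delta(x,w)$. Letting $\varepsilon\to0$ gives $\delta(x,w)=0$, which completes the induction.

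Finally, $D(E^x)=\delta(x,x)$ is unchanged by merging twins, satisfies (5.2), and has $\sum_xp_x^2D(E^x)=0$. The proof of Lemma 5.4 uses only these facts and boundedness, so $D=0$. When all responses are $0$ or $1$, only the case $k=0$ occurs, and (M) is not used. ∎

## 9. Future Directions

Every strict ordering of the pairwise dissimilarities is realized by a small perturbation of a regular simplex. Theorems 6.2 and 7.1 therefore hold for rules defined only on Euclidean data, provided the dimension is unrestricted. We do not know whether they hold in a fixed dimension. It would also be useful to compare the rules of Theorem 6.2 in clustering and classification, particularly those intermediate between cohesion and mutual proximity.

## 10. Appendix

*Proof of Lemma 5.3.* Fix $\varepsilon$, and let $c_\varepsilon=L(\emptyset)$. Let $M(a,b)$ be the Möbius coefficient of a single arc whose tail has mass $a$ and whose head has mass $b$.

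Split the tail and apply (5.1). This shows that $M(a+a',b)-M(a,b)-M(a',b)$ is the coefficient of a two-arc star centered at the head. By Proposition 5.2 it is proportional to $b$. So, for fixed $b$ and $b'$, the bounded function $a\mapsto M(a,b)/b-M(a,b')/b'$ is additive, and hence linear.

Put $R(a,b)=M(a,b)/(ab)$. We have shown that $R(a,b)-R(a,b')$ does not depend on $a$. Fix $b_0\in(0,1-\varepsilon)$, and define $\beta(b)=R(a,b)-R(a,b_0)$ for any sufficiently small $a$. Then $\alpha(a)=R(a,b)-\beta(b)$ does not depend on $b$, and
$$M(a,b)=ab\,\big(\alpha(a)+\beta(b)\big).$$

Assign the $\alpha$ part of each arc to its head and the $\beta$ part to its tail. By Proposition 5.2, $L(E)=c_\varepsilon+\sum_yp_yf_y$, where
$$f_y=\frac1{p_y}\sum_{E'\subseteq E_y,\ |E'|\ge2}\mu(E')+\sum_{u\to y}p_u\alpha(p_u)+\sum_{y\to v}p_v\beta(p_v).$$
Again by Proposition 5.2, $f_y$ depends on the masses of the in-neighbors and out-neighbors of $y$, but not on $p_y$. It is zero if $y$ is isolated. Otherwise,
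$$p_yf_y=L(E_y)-c_\varepsilon-p_y\big(i_y\beta(p_y)+o_y\alpha(p_y)\big).$$
Merging twins in $E_y$ shows that the right side depends only on $p_y$, $i_y$ and $o_y$. Hence $f_y$ is a function $F_\varepsilon(i_y,o_y)$. ∎

*Proof of Lemma 5.4.* All views in (5.2) have the same missing mass, so $D$ satisfies (5.2) as well. Fix a point $x$ in a space of $n$ points, and split it into equal halves $x_1,x_2$. The halves are twins in the view from any other point, so $D$ is unchanged at the other points. Since $\sum_zp_z^2D(E^z)$ is constant,
$$4D(E^x)=D(E^{x_1})+D(E^{x_2}).$$
Thus $|D|$ at one of the halves is at least $2|D(E^x)|$. Split that half in turn and continue. After $j$ splittings we obtain a view $G$ with $|D(G)|\ge2^j|D(E^x)|$.

The view $G$ has $n-1$ original vertices and $j$ new ones, and every pair containing a new vertex has weights $0$ or $1$. In any star contained in $G$, the new vertices other than the center fall into at most three classes of twins: in-neighbors of the center, out-neighbors of the center, and isolated vertices. Each such star can therefore be merged to a view with at most $n+3$ vertices. On these views $|D|\le K$, for a constant $K$ independent of $j$.

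Now (5.2) gives $2^j|D(E^x)|\le|D(G)|\le K(n+j)^2$. Letting $j\to\infty$ shows that $D(E^x)=0$. ∎
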